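\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm}
\usepackage{booktabs,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}

\begin{document}

\title{Logarithmic Approximation Regret for Contextual Combinatorial Beam Management with Arbitrarily Correlated Beams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A millimeter-wave (mmWave) receiver can probe only a few beams before it connects to the best of them, and the beams it may choose from change with its position and with the network load. Li et al.\ modeled this task as a contextual combinatorial bandit and bounded the $(1-1/e)$-regret over $T$ slots by $O(T^{3/4}\log T)$, for bounded rewards that are Lipschitz in the beam direction. We show that under these assumptions the minimax regret is $\Theta(\log T)$. The result holds for the expected maximum of the probed rewards, with arbitrary correlation among the beams and adversarial loads. It also holds when $1-1/e$ is replaced by any nontrivial ratio below one. If the rewards are Lipschitz only in $L^p$ norm, the minimax regret is $\Theta(T^{1/(p+1)})$. For a fixed ratio, probing budget and candidate-set size, our upper and lower bounds agree up to a constant factor in the horizon, the number of users, the number of location cells and the Lipschitz constant. The main tool is an online predictor for unions of correlated events, whose learning cost is linear in the number of events. For correlated beams, the algorithm is not polynomial-time.
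\end{abstract}

\section{Introduction}

Dense mmWave networks rely on narrow beams, which people and furniture easily block. Since sweeping every beam is expensive, a receiver probes a set of $B$ candidates and keeps the one with the best load-adjusted signal. The value of this set depends on how its beams fail together. Two strong beams that pass through the same doorway may be worth less than two weaker beams on separate paths.

Li et al.~\cite{li} proposed the contextual combinatorial beam management (CCBM) framework for this problem. Their main theorem assumes that rewards are bounded and Lipschitz in the beam direction. It bounds the regret against a $1-1/e$ fraction of the best probing set by $O(T^{3/4}\log T)$, plus a term proportional to $\binom{D}{B}$, where $D$ is the largest number of candidates. The best earlier worst-case rate that we know for this kind of model is about $T^{2/3}$~\cite{nika}. It requires the value of a set to be determined by the mean rewards, which is false for an expected maximum.

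Correlation is the main obstacle to a better bound. If the directions are quantized into $N$ bins, the value of a probing set depends on one of about $N^B$ joint distributions. Changing loads can make any of them relevant. We show that all these values can be predicted, with small relative error on average, at a cost linear in $N$. A small relative error is harmless for approximation regret. Moreover, rewards of size $h$ need only $O(1/h)$ bins, so each scale of reward costs a constant amount of regret.

Let $M$ be the number of users, $n$ the number of location cells and $L$ the Lipschitz constant. Our contributions are as follows.
\begin{itemize}
\item Under the assumptions stated in~\cite{li}, and for every ratio $\alpha<1$, we achieve $\alpha$-regret $O\big(nL\log\frac{MT}{nL}\big)$. Correlation is arbitrary, and independent measurement noise is allowed. At $\alpha=1-1/e$ the constant is polynomial in $B$ and $D$, so the term $\binom DB$ disappears (Theorem~\ref{thm:upper}).
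\item Under the weaker assumption of Lipschitz continuity in $L^p$ norm, which permits sharp blockage edges and on/off links, the same algorithm has regret $O\big((nL)^{p/(p+1)}(MT)^{1/(p+1)}\big)$.
\item We prove matching lower bounds, including the logarithm, for every $\alpha>B/D$ (Theorem~\ref{thm:lower}). For $\alpha\le B/D$, random probing already has no regret.
\item The proof in~\cite{li} evaluates the maximum at the mean rewards. For that objective, assuming only Lipschitz means, our method gives $O(\sqrt T)$ regret in polynomial time (Corollary~\ref{cor:fast}).
\end{itemize}
These are results about rates. The constants are large, and the algorithm takes $L$ and $p$ as inputs.

\section{Related Works}

The analysis of CCBM follows Chen, Xu and Lu~\cite{ccmab}, who studied volatile arms with submodular rewards. Nika, Elahi and Tekin~\cite{nika} improved their rate by adaptive discretization, to $\tilde O(T^{2/3+\epsilon})$ in the worst case for one-dimensional contexts. For one arm per round, the exponent $2/3$ is optimal for exact regret~\cite{slivkins}. Unlike ours, these bounds need no slack in the approximation ratio. However, they concern objectives determined by the means.

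The expected maximum has mostly been studied for independent arms. Chen et al.~\cite{sdcb} gave an optimistic algorithm, which Xu, Zhang and Zheng~\cite{xu} adapted to probing in dense WLANs. Hu and Ghuge~\cite{hu} recently obtained $\tilde O(\sqrt{NT})$ regret for $N$ independent arms. With correlated arms, finding the exact best set can require examining every set~\cite{bestofk}. Pasteris et al.~\cite{summax} allow arbitrary dependence and obtain $\tilde O(\sqrt{BNT})$ approximation regret. Their benchmark is one fixed set, whereas ours is the best set for each request.

Several ideas that we use come from earlier work. Our outer loop, which explores at random around the optimizer of an online predictor, is of the kind used by Foster and Rakhlin~\cite{fr}, who take the predictor as an oracle. Paying for learning out of a multiplicative slack is the idea of low approximate regret~\cite{lar}. The surplus of a maximum over the best single arm plays a similar role in~\cite{hints,guan}. Representing union sizes by exponential ranks is due to Cohen~\cite{cohen}. Our update is exponential weights~\cite{cbl} with a monotone link, as in~\cite{hkw,glmtron}. The new step is to learn the \emph{joint law of the normalized ranks} from partial observations, and to do so separately at each reward scale.

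\section{Preliminaries of the Union Prediction Model}\label{sec:pred}

This section builds the predictor in an abstract setting. Let $(E_i)_{i\in I}$ be $N$ events with an unknown joint law. Write $\theta_i=\Prb(E_i)$ and $u(Q)=\Prb(\bigcup_{i\in Q}E_i)$. At each step $s=1,\dots,\tau$, a query $Q_s\subseteq I$ with $|Q_s|\le B$ is chosen adaptively. The query may be empty, and a maximum over the empty set is $0$.

Conditionally on the past and on $Q_s$, hidden bits $(X_{s,i})_{i\in Q_s}$ have the joint law of the indicators of the events $E_i$. After forecasting $u(Q_s)$, the predictor sees possibly corrupted bits $(Y_{s,i})_{i\in Q_s}$, on which nothing is assumed. Define the total mass and the total corruption by
\[
W=\E\sum_s\sum_{i\in Q_s}\theta_i,\qquad Z=\E\sum_s\sum_{i\in Q_s}|X_{s,i}-Y_{s,i}| .
\]
Fix $\delta\le 1/2$ with $1/\delta$ a positive integer, and put $q=B/\delta$. Throughout this section, $\|\cdot\|$ is the $\ell_1$ norm.

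\subsection{Marginal prediction}

Number the appearances of item $i$ in the queries. For $k\ge0$, block $k$ consists of appearances $2^k,\dots,2^{k+1}-1$. Let $\hat\theta_{s,i}$ be the average of the observed bits over the last block completed before step $s$, or $0$ if there is none. Discarding older blocks keeps the cost of each corruption constant.

\begin{lemma}\label{lem:marg}
The error $\Delta=\E\sum_s\sum_{i\in Q_s}|\hat\theta_{s,i}-\theta_i|$ satisfies $\Delta\le N+2Z+7\sqrt{NW}$.
\end{lemma}
The proof is given in the Appendix.

\subsection{Joint prediction}

Let $\Gamma=\{1/q,2/q,\dots,1,\infty\}$. For $Q\subseteq I$, $v\in[0,1]^Q$ and $g\in\Gamma^I$, define
\[
\phi_{Q,v}(g)=\one\big\{g_i\le v_i/\|v\|\text{ for some }i\in Q\big\},
\]
with $\phi_{Q,v}=0$ if $\|v\|=0$. For $c\ge0$ and $z\in[0,1]$, define the link
\[
\sigma_c(z)=\min\{1,\;c,\;-c\ln(1-z)\},\qquad \sigma_0=0 .
\]
It is nondecreasing and $ec$-Lipschitz in $z$, and $1$-Lipschitz in $c$. We write $\langle\pi,\phi\rangle$ for the mean of $\phi$ under a distribution $\pi$ on $\Gamma^I$.

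The next lemma shows that one such distribution encodes all the unions. Its alphabet does not depend on how rare the events are.

\begin{lemma}\label{lem:rep}
There is a distribution $\pi^*$ on $\Gamma^I$ such that, for all $|Q|\le B$ and $v\in[0,1]^Q$,
\[
\big|\sigma_{\|v\|}(\langle\pi^*,\phi_{Q,v}\rangle)-u(Q)\big|\le 7\|v-\theta_Q\|+3\delta\|v\| ,
\]
where $\theta_Q=(\theta_i)_{i\in Q}$.
\end{lemma}

\begin{proof}
Take a unit-rate Poisson process, and mark each point with an independent sample from the space carrying the events. If $\theta_i>0$, let $t_i$ be the first time whose mark lies in $E_i$, and put $U_i=\theta_it_i$. If $\theta_i=0$, let $U_i$ be an independent standard exponential variable. In both cases $U_i$ is standard exponential, so its density is at most $1$. Let $\pi^*$ be the law of $(U_i)_{i\in I}$ after each coordinate is rounded up to $\Gamma$.

Put $c=\|\theta_Q\|$. If $c=0$ or $\|v\|=0$, the left side is at most $\max\{c,\|v\|\}=\|v-\theta_Q\|$, and we are done. Otherwise, marks in $\bigcup_{i\in Q}E_i$ arrive at rate $u(Q)$, so
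\[
z:=\Prb(U_i\le\theta_i/c\text{ for some }i\in Q)=1-e^{-u(Q)/c}.
\]
Since $u(Q)\le\min\{1,c\}$, this gives $\sigma_c(z)=u(Q)$.

Let $z^*=\langle\pi^*,\phi_{Q,v}\rangle$. Rounding moves each threshold by at most $1/q$. The density bound and a union bound therefore give
\[
|z^*-z|\le\frac Bq+\sum_{i\in Q}\Big|\frac{v_i}{\|v\|}-\frac{\theta_i}{c}\Big|\le\delta+\frac{2\|v-\theta_Q\|}{\|v\|}.
\]
Hence $|\sigma_{\|v\|}(z^*)-\sigma_c(z)|\le e\|v\|\,|z^*-z|+\big|\|v\|-c\big|\le e\delta\|v\|+(2e+1)\|v-\theta_Q\|$.
\end{proof}

The predictor starts from the uniform distribution $\pi_1$ on $\Gamma^I$. At step $s$, its forecast for any set $Q$ with $|Q|\le B$ is
\begin{equation}\label{eq:forecast}
\hat u_s(Q)=\sigma_{\|v\|}(\langle\pi_s,\phi_{Q,v}\rangle),\qquad v=(\hat\theta_{s,i})_{i\in Q}.
\end{equation}
For the actual query $Q_s$, denote these quantities by $v_s$, $\phi_s$ and $\hat u_s$. With $y_s=\max_{i\in Q_s}Y_{s,i}$, the update is
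\begin{equation}\label{eq:update}
\pi_{s+1}(g)\propto\pi_s(g)\exp\big(-\delta(\hat u_s-y_s)\phi_s(g)\big).
\end{equation}

\begin{lemma}\label{lem:pred}
Let $\Xi=\delta W+Z+\delta^{-1}N\ln(q+1)$. Then
\[
\E\sum_s|\hat u_s-u(Q_s)|\le 60\,\Xi/\sqrt\delta .
\]
\end{lemma}

\begin{proof}
Write $u_s=u(Q_s)$, $\hat z_s=\langle\pi_s,\phi_s\rangle$, $z_s^*=\langle\pi^*,\phi_s\rangle$ and $\tilde u_s=\sigma_{\|v_s\|}(z_s^*)$. Let $\hat W=\E\sum_s\|v_s\|$. Lemma~\ref{lem:marg} and $2\sqrt{NW}\le\delta W+N/\delta$ give $\Delta\le4\Xi$. Thus $\delta\hat W\le\delta W+\delta\Delta\le3\Xi$. By Lemma~\ref{lem:rep},
\begin{equation}\label{eq:tilde}
\E\sum_s|\tilde u_s-u_s|\le7\Delta+3\delta\hat W\le37\,\Xi .
\end{equation}

Put $d_s=\hat u_s-y_s$. Telescoping the normalizing constants in~\eqref{eq:update} and applying Hoeffding's lemma shows that, for every $g$,
\[
-N\ln(q+1)-\delta\sum_sd_s\phi_s(g)\le\sum_s\ln\langle\pi_s,e^{-\delta d_s\phi_s}\rangle\le\sum_s\Big(-\delta d_s\hat z_s+\frac{\delta^2d_s^2}{8}\Big).
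\]
Average this over $g\sim\pi^*$. Since $d_s^2\le\|v_s\|+y_s$ and $\E\sum_sy_s\le W+Z$, we obtain
\begin{equation}\label{eq:hedge}
\E\sum_sd_s(\hat z_s-z_s^*)\le\frac{N\ln(q+1)}{\delta}+\frac\delta8(\hat W+W+Z)\le2\Xi .
\end{equation}

Let $\bar y_s=\max_{i\in Q_s}X_{s,i}$, and decompose
\[
\hat u_s-\tilde u_s=d_s+(y_s-\bar y_s)+(\bar y_s-u_s)+(u_s-\tilde u_s).
\]
Multiply by $\hat z_s-z_s^*$, which lies in $[-1,1]$ and is determined by the past and $Q_s$. After summing and taking expectations, the four terms contribute at most $2\Xi$, $Z$, $0$ and $37\Xi$, respectively. Therefore
\[
\E\sum_s(\hat u_s-\tilde u_s)(\hat z_s-z_s^*)\le40\,\Xi .
\]
The link is monotone and Lipschitz, so $(\hat u_s-\tilde u_s)^2\le e\|v_s\|(\hat u_s-\tilde u_s)(\hat z_s-z_s^*)$, and the last product is nonnegative. Cauchy--Schwarz gives
\[
\E\sum_s|\hat u_s-\tilde u_s|\le\sqrt{40e\,\hat W\,\Xi}\le19\,\Xi/\sqrt\delta .
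\]
Adding~\eqref{eq:tilde} completes the proof.
\end{proof}

\section{Problem Formulation}

\begin{table}[h]
\centering
\caption{Main Notation.}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$\tau=MT$ & Number of requests ($M$ users, $T$ slots)\\
$n$, $L$, $\Lambda=nL$ & Number of cells, Lipschitz constant, and their product\\
$B$, $D$ & Probing budget and largest number of candidates\\
$O_a$, $w_a$, $r_a$ & Direction, load weight and reward of beam $a$\\
$f_s(S)$, $f_s^*$ & Value of a probing set and optimal value at request $s$\\
$\alpha_B$ & Greedy ratio $1-(1-1/B)^B$\\
\bottomrule
\end{tabular}
\end{table}

We serve the users of each slot in order, which gives requests $s=1,\dots,\tau$. At request $s$, the learner sees a cell $x_s\in\{1,\dots,n\}$ and a candidate set $\mathcal A_s$ with $B\le|\mathcal A_s|\le D$. Each candidate $a$ has a direction $O_a\in[0,1]$ and a weight $w_a\in[0,1]$. All of these may depend arbitrarily on the past. This includes the weights $(K-k_a)/K$ of~\cite{li}, where $k_a$ users occupy a beam of capacity $K$, and any rule for preselecting access points. Smaller candidate sets can be padded with beams of weight zero.

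The learner probes $S_s\subseteq\mathcal A_s$ with $|S_s|\le B$. It observes $r_a$ for $a\in S_s$ and earns $\max_{a\in S_s}w_ar_a$. We normalize the largest reward to $1$ and write
\begin{equation}\label{eq:channel}
r_a=\rho_{x_s}(O_a,\omega,\xi_a),
\end{equation}
where the measurable functions $\rho_x$ are unknown. The state $\omega$ is shared by all beams and lives in an arbitrary probability space, so it can create any correlation. The private noises $\xi_a$ are i.i.d.\ and independent of $\omega$. These variables are drawn afresh at each request, independently of the past and of $S_s$. The concentration argument in~\cite{li} also uses fresh samples.

Given the data of request $s$, define
\[
f_s(S)=\E_{\omega,\xi}\max_{a\in S}w_ar_a,\qquad f_s^*=\max_{S\subseteq\mathcal A_s,\,|S|\le B}f_s(S).
\]
The $\alpha$-regret is
\[
\Reg_\alpha=\E\sum_{s=1}^\tau\big(\alpha f_s^*-f_s(S_s)\big).
\]
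The objective of~\cite{li} is the case $\alpha=1-1/e$.

The learner will optimize an estimate $\hat f$ of $f_s$ in one of two ways. In each case, $\mathcal L$ is the list of sets evaluated, $J$ bounds its length, and $\alpha^\star$ is the ratio of the search.
\begin{itemize}
\item \emph{Greedy search} starts from the empty set and, $B$ times, adds the new beam that maximizes $\hat f$. Here $J=BD$ and $\alpha^\star=\alpha_B$.
\item \emph{Exhaustive search} maximizes $\hat f$ over all sets of size $B$. Here $J=\binom DB$ and $\alpha^\star=1$.
\end{itemize}

\begin{lemma}\label{lem:search}
For any $\hat f$, either search returns a set $\hat S$ with
\[
f_s(\hat S)\ge\alpha^\star f_s^*-\sum_{S\in\mathcal L}|\hat f(S)-f_s(S)| .
\]
\end{lemma}

\begin{proof}
Maximizing $\hat f$ over a family loses, in terms of $f_s$, at most the sum of the errors over that family. This proves the exhaustive case, because $f_s$ is monotone.

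For greedy search we follow~\cite{nwf}. The function $f_s$ is an average of maxima, so it is monotone and submodular. Hence some new beam increases the value of the current set $S^{(b-1)}$ by at least $(f_s^*-f_s(S^{(b-1)}))/B$. If $e_b$ is the sum of the errors at stage $b$, then
\[
f_s^*-f_s(S^{(b)})\le(1-1/B)\big(f_s^*-f_s(S^{(b-1)})\big)+e_b .
\]
Iterating over $b=1,\dots,B$ gives the claim.
\end{proof}

\section{Layered Contextual Beam Management}\label{sec:alg}

The algorithm writes the maximum reward as a sum of threshold events and runs one union predictor per threshold. Its inputs include the parameters $L\ge1$ and $p\in[1,\infty]$ of Assumption~\ref{as:lip} below, and a target ratio $\alpha\in(0,\alpha^\star)$. We assume $\tau\ge4\Lambda$ and set
\begin{equation}\label{eq:params}
\gamma=\frac{\alpha^\star-\alpha}{2},\qquad \kappa=\frac{JB}{\gamma},\qquad \frac1\delta=\big\lceil(800\kappa)^2\big\rceil,\qquad \varepsilon=\frac\Lambda\tau .
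\end{equation}

\textbf{Reward levels}: The levels are $\mathcal H=\{(1-\delta)^j:j=0,1,\dots\}\cap[\varepsilon,1]$. For $h\in\mathcal H$, let $\lambda_h=(h/\varepsilon)^{1/(p+1)}$, which equals $1$ when $p=\infty$.

\textbf{Level-dependent quantization}: An item of level $h$ is a tuple $(x,b,\bar w,\bar O)$. Here $x$ is a cell, $b\in\{1,\dots,B\}$ is a position in the probing set, and $\bar w\in\mathcal H$ satisfies $\bar w\ge h$. The direction $\bar O$ belongs to $\{1/G,2/G,\dots,1\}$, where
\[
G=G(h,\bar w)=\Big\lceil\frac{L\bar w\lambda_h}{\delta h}\Big\rceil .
\]
On the space of $(\omega,\xi_1,\dots,\xi_B)$, the event of this item is $\{\bar w\rho_x(\bar O,\omega,\xi_b)\ge h\}$. Recording the position $b$ keeps the private noises of nearby beams distinct.

To form the query $Q_{s,h}(S)$, list the beams of $S$ in a fixed order. The $b$-th beam $a$ contributes nothing if $w_a<h$. Otherwise it contributes the item $(x_s,b,\bar w_a,\bar O_a)$, where $\bar w_a$ is the largest level not exceeding $w_a$, and $\bar O_a$ is a nearest point to $O_a$ in the grid for $(h,\bar w_a)$.

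With $\hat u_{s,h}$ denoting the forecast~\eqref{eq:forecast} of the level-$h$ predictor, the estimated value is
\begin{equation}\label{eq:fhat}
\hat f_s(S)=\sum_{h\in\mathcal H}\delta h\,\hat u_{s,h}(Q_{s,h}(S)).
\end{equation}

\begin{algorithm}[h]
\caption{Layered Contextual Beam Management}\label{alg:main}
\begin{algorithmic}[1]
\STATE Start one predictor of Sec.~\ref{sec:pred} for each $h\in\mathcal H$;
\FOR{$s=1,\dots,\tau$}
\STATE Receive $x_s$, $\mathcal A_s$, and the directions and weights;
\STATE Run the search on $\hat f_s$, obtaining $\hat S_s$ and the list $\mathcal L_s$;
\STATE Draw an independent coin $C_s$ with $\Prb(C_s=1)=\gamma$;
\IF{$C_s=0$}
\STATE Probe $S_s=\hat S_s$, and give every predictor the empty query;
\ELSE
\STATE Probe a uniformly random $S_s\in\mathcal L_s$;
\STATE For each $h$, update predictor $h$ with the query $Q_{s,h}(S_s)$ and the bits $\one\{w_ar_a\ge h\}$;
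\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

We now bound the regret of Algorithm~\ref{alg:main} under the following conditions.

\begin{assumption}[Bounded reward]\label{as:bdd}
Each $\rho_x$ takes values in $[0,1]$.
\end{assumption}

\begin{assumption}[Lipschitz continuity in $L^p$]\label{as:lip}
For all $x$, $O$ and $O'$,
\[
\|\rho_x(O,\omega,\xi)-\rho_x(O',\omega,\xi)\|_{L^p}\le L|O-O'| .
\]
\end{assumption}

The assumptions stated in~\cite{li} require that the rewards be bounded and that $|r_a-r_{a'}|\le L|O_a-O_{a'}|$. They are the case $p=\infty$ with no private noise. Indeed, let $\omega$ contain the reward vector of each cell, and put $\rho_x(O,\omega)=\min\{1,\inf_a(r_a+L|O-O_a|)\}$. Our case $p=\infty$ also allows independent noise to be added to a random Lipschitz profile before clipping to $[0,1]$. The case $p=1$ includes Bernoulli rewards with Lipschitz means. The discussion and the proof in~\cite{li} apply the Lipschitz condition to the means, and we treat that reading in Corollary~\ref{cor:fast}.

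The rate is
\[
\Psi_p=\tau\int_0^1\min\big\{1,(\varepsilon/t)^{p/(p+1)}\big\}\,dt\ \ge\Lambda ,
\]
where the exponent is $1$ for $p=\infty$. Direct integration gives
\begin{equation}\label{eq:psi}
\Psi_\infty=\Lambda\Big(1+\ln\frac\tau\Lambda\Big),\qquad 1\le\frac{\Psi_p}{\Lambda^{p/(p+1)}\tau^{1/(p+1)}}\le p+1\quad(p<\infty).
\end{equation}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:bdd} and~\ref{as:lip} hold, and let $\tau\ge4\Lambda$. With either search and any $\alpha\in(0,\alpha^\star)$, Algorithm~\ref{alg:main} satisfies
\[
\Reg_\alpha\le c_0\,\kappa^8\ln(\kappa)\,\Psi_p ,
\]
where $c_0$ is an absolute constant and $\kappa$ is given by~\eqref{eq:params}. Exhaustive search covers every $\alpha<1$. Greedy search covers $\alpha=1-1/e$ with $\kappa\le22B^3D$. In particular, under the assumptions stated in~\cite{li},
\[
\Reg_{1-1/e}\le\mathrm{poly}(B,D)\cdot nL\Big(1+\ln\frac{MT}{nL}\Big).
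\]
\end{theorem}

\begin{proof}
We bound the quantization error, then the prediction error, and finally the regret. Put $F=\E\sum_sf_s^*$.

\emph{Step 1: sums over levels.} We have $\sum_{h\in\mathcal H}\delta h\le1$. Summing a geometric series shows that, for every $V\in[0,1]$,
\begin{equation}\label{eq:layer}
0\le V-\sum_{h\in\mathcal H}\delta h\,\one\{V\ge h\}\le\delta V+\varepsilon .
\end{equation}
Also $\varepsilon\delta\lambda_h=\delta h(\varepsilon/h)^{p/(p+1)}$. This is at most the integral of the integrand defining $\Psi_p$ over $[(1-\delta)h,h]$. These intervals do not overlap, so
\begin{equation}\label{eq:lam}
\sum_{h\in\mathcal H}\delta\lambda_h\le\Psi_p/\Lambda .
\end{equation}
The expression inside the ceiling in $G$ is at least $1$, and $\sum_{\bar w\in\mathcal H}\bar w\le1/\delta$. Hence level $h$ has $N_h\le2B\Lambda\lambda_h/(\delta^2h)$ items, and
\begin{equation}\label{eq:count}
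\sum_h\delta hN_h\le2B\Psi_p/\delta^2 .
\end{equation}

\emph{Step 2: quantization error.} Condition on the past and on the data of request $s$. For a candidate $a$, put $V=w_ar_a$ and $Y_{h,a}=\one\{V\ge h\}$. If $w_a<h$, put $X_{h,a}=0$, which equals $Y_{h,a}$. Otherwise put
\[
\bar V=\bar w_a\rho_{x_s}(\bar O_a,\omega,\xi_a),\qquad X_{h,a}=\one\{\bar V\ge h\}.
\]
The noises are i.i.d.\ and independent of $\omega$. Thus, for any $S$, the bits $X_{h,a}$ of the contributing beams have the joint law of the events in $Q_{s,h}(S)$. They are the hidden bits of Sec.~\ref{sec:pred}, and the $Y_{h,a}$ are the observed bits.

Call level $h\le w_a$ \emph{bad} if $|\bar V-\bar w_ar_a|>\delta h$. Assumption~\ref{as:lip} gives
\[
\|\bar V-\bar w_ar_a\|_{L^p}\le\bar w_aL/G\le\delta h/\lambda_h .
\]
For finite $p$, Markov's inequality bounds the probability that $h$ is bad by $\lambda_h^{-p}=\varepsilon\lambda_h/h$. For $p=\infty$ this probability is zero.

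If $h$ is not bad, then $(1-\delta)V-\delta h\le\bar V\le V+\delta h$. In that case $X_{h,a}\ne Y_{h,a}$ forces
\[
(1-\delta)^2V\le h\le V/(1-\delta).
\]
At most four levels lie in this interval, and each is at most $2V$. Using $\E V\le f_s^*$ and~\eqref{eq:lam}, we conclude that
\begin{equation}\label{eq:corr}
\sum_h\delta h\,\Prb(X_{h,a}\ne Y_{h,a})\le8\delta f_s^*+\Psi_p/\tau .
\end{equation}

Let $\bar f_s(S)=\sum_h\delta h\,\Prb(\max_{a\in S}X_{h,a}=1)$. This is~\eqref{eq:fhat} with each forecast replaced by the true union probability. Apply~\eqref{eq:layer} to $\max_{a\in S}w_ar_a$, and apply~\eqref{eq:corr} to each $a\in S$. Since $\varepsilon\le\Psi_p/\tau$, every $S$ with $|S|\le B$ satisfies
\begin{equation}\label{eq:bias}
|\bar f_s(S)-f_s(S)|\le9B\delta f_s^*+2B\Psi_p/\tau .
\end{equation}

\emph{Step 3: prediction error.} Let $W_h$, $Z_h$ and $\Xi_h$ be the quantities of Sec.~\ref{sec:pred} for level $h$. A request is exploratory with probability $\gamma$, and it then probes at most $B$ beams. By~\eqref{eq:corr},
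\[
\sum_h\delta hZ_h\le\gamma B(8\delta F+\Psi_p).
\]
By~\eqref{eq:layer}, each beam satisfies $\sum_h\delta h\,\Prb(Y_{h,a}=1)\le f_s^*$. Hence
\[
\sum_h\delta hW_h\le\gamma BF+\sum_h\delta hZ_h .
\]
Combining these bounds with~\eqref{eq:count} yields
\[
\sum_h\delta h\,\Xi_h\le13\gamma B\delta F+3B\delta^{-3}\ln(q+1)\Psi_p .
\]
Now apply Lemma~\ref{lem:pred} at every level and add~\eqref{eq:bias}. We obtain
\begin{equation}\label{eq:est}
\E\sum_sC_s|\hat f_s(S_s)-f_s(S_s)|\le800\gamma B\sqrt\delta\,F+200B\delta^{-7/2}\ln(q+1)\Psi_p .
\end{equation}

\emph{Step 4: regret.} Let $\mathrm{err}_s=\sum_{S\in\mathcal L_s}|\hat f_s(S)-f_s(S)|$. The estimate and the list are fixed before the coin is drawn. Each listed set is explored with probability at least $\gamma/J$. Multiplying~\eqref{eq:est} by $J/\gamma$ and using $800\kappa\sqrt\delta\le1$ gives
\[
\E\sum_s\mathrm{err}_s\le\gamma F+200\kappa\,\delta^{-7/2}\ln(q+1)\Psi_p .
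\]
Rewards are nonnegative and $f_s(\hat S_s)\le f_s^*$. By Lemma~\ref{lem:search},
\[
\E\sum_sf_s(S_s)\ge\E\sum_sf_s(\hat S_s)-\gamma F\ge(\alpha^\star-\gamma)F-\E\sum_s\mathrm{err}_s .
\]
Since $\alpha=\alpha^\star-2\gamma$, the multiples of $F$ cancel, leaving
\[
\Reg_\alpha\le200\kappa\,\delta^{-7/2}\ln(q+1)\Psi_p .
\]
We have $\kappa\ge2$, $1/\delta=O(\kappa^2)$ and $q=O(\kappa^3)$, which proves the stated bound.

Finally, $(1-1/B)^B\le e^{-1-1/(2B)}$ implies $\alpha_B-(1-1/e)\ge1/(4eB)$. Greedy search at $\alpha=1-1/e$ therefore has $\kappa\le8eB^3D\le22B^3D$.
\end{proof}

In short, every error is either a small multiple of the optimal reward, which the gap $\alpha^\star-\alpha$ absorbs, or part of the additive term $\Psi_p$. For $p=\infty$, level $h$ has $O(\Lambda/h)$ items and weight proportional to $h$. Each of the $O(\log(\tau/\Lambda))$ levels thus costs $O(\Lambda)$.

The distribution in~\eqref{eq:update} has exponentially many atoms. It can be avoided in two cases.

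\begin{corollary}\label{cor:fast}
Let $\tau\ge4\Lambda$.
\begin{enumerate}
\item If $B=1$, or if the rewards do not depend on $\omega$, then the bound of Theorem~\ref{thm:upper} is attained in time $\mathrm{poly}(\kappa,\log\tau)$ per request.
\item Suppose only that rewards lie in $[0,1]$, are drawn afresh at each request, and have means $\mu_x(O)$ that are $L$-Lipschitz in $O$. Replace $f_s(S)$ by $\max_{a\in S}w_a\mu_{x_s}(O_a)$. For every $\alpha\in(0,1)$, a polynomial-time algorithm has $\Reg_\alpha\le\mathrm{poly}\big(D,\frac1{1-\alpha}\big)\sqrt{\Lambda\tau}$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case, the events in a query are independent, because they have distinct positions $b$. Use the forecast $1-\prod_{i\in Q}(1-\hat\theta_{s,i})$. Its cumulative error is at most $\Delta\le4\Xi$, so the conclusion of Lemma~\ref{lem:pred} still holds. There are $O(\delta^{-1}\log\tau)$ levels, and only the counters of queried items need to be stored.

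In the second case, the optimal value is attained by a single beam. Run the first algorithm with $B=1$ and $p=1$, replacing each observation $r_a$ by a Bernoulli variable of mean $r_a$. The feedback has the law of~\eqref{eq:channel} with $\rho_x(O,\omega,\xi)=\one\{\xi\le\mu_x(O)\}$ and $\xi$ uniform on $[0,1]$. This satisfies Assumption~\ref{as:lip} with $p=1$, and $\Psi_1\le2\sqrt{\Lambda\tau}$.
\end{proof}

\section{Performance Limits}

This section shows that the rate $\Psi_p$ cannot be improved, and then compares it with the baseline guarantees. If $\alpha\le B/D$, a uniformly random $B$-set contains the beam with the best realized weighted reward with probability at least $\alpha$. Its regret is therefore nonpositive. The next theorem covers all other ratios.

\begin{theorem}\label{thm:lower}
Let $\beta=\alpha-B/D>0$ with $\alpha<1$, and let $\tau\ge4\Lambda$. For every algorithm there is an instance satisfying Assumptions~\ref{as:bdd} and~\ref{as:lip} on which
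\[
\Reg_\alpha\ge c(\beta,p)\,\Psi_p/D ,
\]
where $c(\beta,p)>0$ depends only on $\beta$ and $p$. The instance has unit weights, no private noise, and a fixed sequence of cells and candidate sets.
\end{theorem}

\subsection{Network settings}

We use tent functions, as is usual for Lipschitz bandits~\cite{slivkins}, but nest them across scales. The \emph{centers of scale $k$} are the $2^{k-1}$ odd multiples of $2^{-k}$ in $[0,1]$. The tent at a center $o$ is $\max\{0,1-2^k|O-o|\}$. Tents of one scale have disjoint interiors. They vanish at $0$ and at all centers of coarser scales.

For $2^k\ge2D$, form $\lfloor2^{k-1}/D\rfloor\ge2^k/(4D)$ disjoint groups of $D$ centers. For each cell $x$, hide one uniformly random center in each group, with all choices independent. Let $\Phi_{x,k}$ be the sum of the hidden tents of scale $k$. It takes values in $[0,1]$ and is $2^k$-Lipschitz.

Put $m=\lceil10/\beta\rceil$. Each scale $k$ in use has a height $h_k$, an integer length $\ell_k$, and a probability $\zeta_k=1/(m\ell_k)$. The state is $\omega=k$ with probability $\zeta_k$, in which case $\rho_x=h_k\Phi_{x,k}$. With the remaining probability, $\rho_x=0$.

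The scales are visited from coarse to fine. Within scale $k$, each pair of a cell and a group gets one \emph{episode} of $\ell_k$ requests, whose candidates point at the centers of that group. Any requests left after the last episode offer beams of direction $0$, and contribute no regret.

\subsection{Cumulative regret}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We average over the hidden centers. Both constructions below satisfy
\begin{equation}\label{eq:sep}
\sum_{j<k}h_j\zeta_j\le\frac\beta4h_k\zeta_k ,
\end{equation}
where $j$ ranges over the scales in use.

Consider an episode of scale $k$ with hidden center $a^*$. The tent at $a^*$ vanishes at every direction offered earlier in this cell, so the history before the episode is independent of $a^*$. During the episode, an observation depends on $a^*$ only if $\omega=k$. The probability that this state occurs in the episode is at most $\ell_k\zeta_k=1/m$. Hence every request of the episode has $\Prb(a^*\in S_s)\le B/D+1/m$.

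Finer scales vanish on the candidates, so~\eqref{eq:sep} gives
\[
f_s^*\ge h_k\zeta_k,\qquad f_s(S)\le h_k\zeta_k\big(\one\{a^*\in S\}+\beta/4\big).
\]
The expected regret of the episode is thus at least $\ell_kh_k\zeta_k(\beta-1/m-\beta/4)\ge\beta h_k/(2m)$. Summing over cells and groups, scale $k$ contributes at least
\begin{equation}\label{eq:scale}
\frac{\beta\,n\,2^kh_k}{8mD}.
\end{equation}

\emph{The case $p=\infty$.} Let $k_0$ be the least integer with $2^{k_0}\ge2DL$, and let $k_1=k_0+\lfloor\log_m(\tau/(4\Lambda))\rfloor$. Use the scales $k_0\le k\le k_1$, with
\[
h_k=L2^{-k},\qquad \ell_k=m^{k_1-k}.
\]
Every realized reward profile is $L$-Lipschitz and bounded by $1/2$, and $\sum_k\zeta_k<1$. Since $h_j\zeta_j=(2/m)^{k-j}h_k\zeta_k$ and $2/m\le\beta/5$, condition~\eqref{eq:sep} holds. The number of requests used is at most
\[
\frac nD\sum_k2^{k-1}\ell_k\le2\Lambda\,m^{k_1-k_0}\sum_{i\ge0}(2/m)^i\le\tau .
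\]
By~\eqref{eq:scale}, each scale contributes at least $\beta\Lambda/(8mD)$. The number of scales is at least
\[
\max\Big\{1,\log_m\frac{\tau}{4\Lambda}\Big\}\ge\frac{1+\ln(\tau/\Lambda)}{3+\ln m}.
\]
The claim follows from~\eqref{eq:psi}.

\emph{The case $p<\infty$.} Let $\ell=\lfloor(\tau/(2\Lambda))^{p/(p+1)}\rfloor\ge1$. Use one scale, the least $k$ with $2^k\ge2DL\ell^{1/p}$, and set $\ell_k=\ell$ and $h_k=1/(4D)$. Condition~\eqref{eq:sep} is trivial. The Lipschitz constant in $L^p$ is at most $h_k2^k\zeta_k^{1/p}\le L$. The number of requests used is at most $2\Lambda\ell^{1+1/p}\le\tau$. By~\eqref{eq:scale}, the regret is at least
\[
\frac{\beta\Lambda\ell^{1/p}}{16mD}\ge\frac{\beta}{64mD}\,\Lambda^{p/(p+1)}\tau^{1/(p+1)} .
\]
The claim again follows from~\eqref{eq:psi}.

In both cases, some fixed choice of hidden centers has regret at least the average.
\end{proof}

The strict inequalities $0<r<1$ used in~\cite{li} can be enforced by replacing $\rho$ with $(\rho+\iota)/(1+2\iota)$. This reveals no new information and changes the regret by $O(\iota\tau)$, which is negligible for small $\iota$. Like the upper bounds here and in~\cite{li}, Theorem~\ref{thm:lower} places no limit on the total number of directions offered over time.

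\subsection{Comparison with baseline guarantees}

Table~\ref{tab:cmp} summarizes the results. For example, the lower bounds apply at $\alpha=1-1/e$ whenever $D\ge2B$.

\begin{table}[h]
\centering
\caption{Dependence of the $(1-1/e)$-Regret on $T$, with Other Parameters Fixed.}\label{tab:cmp}
\begin{tabular}{llll}
\toprule
Value of a set & Smoothness & Earlier bound & This paper\\
\midrule
Expected maximum & Lipschitz rewards & $O(T^{3/4}\log T)$, stated in~\cite{li} & $\Theta(\log T)$\\
Expected maximum & Lipschitz in $L^p$, $p<\infty$ & --- & $\Theta(T^{1/(p+1)})$\\
Maximum of means & Lipschitz means & $\tilde O(T^{2/3+\epsilon})$~\cite{nika} & $O(\sqrt T)$\\
\bottomrule
\end{tabular}
\end{table}

The remaining combination, the expected maximum with only Lipschitz means, admits no sublinear bound. To see this, take $B=2$ and offer $32$ new beams at each request, all of unit weight and mean $\mu=0.01$. Two randomly placed beams are independent Bernoulli variables, and the others are constant. The best pair is worth $1.99\mu$. A learner earns at most $\mu(1+4/32)=1.125\mu$ on average, which is less than $(1-1/e)\cdot1.99\mu$. The expected maximum therefore needs a condition that goes beyond the means, such as Assumption~\ref{as:lip}.

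\section{Conclusions}

We determined the minimax approximation regret of contextual combinatorial beam management. For fixed $B$, $D$, $p$ and $\alpha\in(B/D,1)$, it is $\Theta(\Psi_p)$. Under the assumptions stated for CCBM, this replaces $O(T^{3/4}\log T)$ by $\Theta(\log T)$. Arbitrary correlation and adversarial loads do not change the rate, because unions of $N$ events can be predicted at a cost linear in $N$. Two questions remain open: the best dependence on $B$ and $D$, and whether the rate for correlated beams can be reached in polynomial time.

\appendix[Proof of Lemma~\ref{lem:marg}]

Fix an item $i$, and let $\nu_i$ be its total number of appearances. Let $H_k$ be the sum of $X_{s,i}-\theta_i$ over its appearances in block $k$. Let $Z_{i,k}$ be the number of corrupted bits in that block.

Whether step $s$ is such an appearance is decided before $X_{s,i}$ is drawn. Thus $H_k$ is a sum of martingale differences. It has at most $2^k$ terms and vanishes unless $\nu_i\ge2^k$. Therefore $\E H_k^2\le2^k\theta_i\Prb(\nu_i\ge2^k)$, and Cauchy--Schwarz gives
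\[
\E|H_k|\le\sqrt{2^k\theta_i}\;\Prb(\nu_i\ge2^k).
\]

The first appearance contributes at most $1$ to the error. If block $k$ is completed, the resulting estimate has error at most $(|H_k|+Z_{i,k})/2^k$. It is used only in block $k+1$, hence at most $2^{k+1}$ times. The expected total error of item $i$ is therefore at most
\[
1+2\E\sum_kZ_{i,k}+2\sqrt{\theta_i}\;\E\sum_{k:\,2^k\le\nu_i}2^{k/2}\le1+2\E\sum_kZ_{i,k}+7\E\sqrt{\nu_i\theta_i},
\]
where we used $2/(1-2^{-1/2})<7$. Finally, $\sum_i\E[\nu_i\theta_i]=W$, so Cauchy--Schwarz gives $\sum_i\E\sqrt{\nu_i\theta_i}\le\sqrt{NW}$. Summing over $i$ proves the lemma. \hfill$\square$

\end{document}
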